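\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of the fast rate for changepoint estimation with heterogeneous missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follain, Wang and Samworth showed that their \texttt{MissInspect} estimator locates a sparse change in the mean of a partially-observed, high-dimensional time series at a nearly optimal rate. We give a short, self-contained proof of this theorem. The main observation is that the estimated projection direction agrees in sign with the oracle direction, and is at most three times as large in every coordinate. For any such direction, the fall in the projected series between the changepoint and another time is conditionally Gaussian, and a single sum of non-negative terms controls both its mean and its variance. The theorem then follows from a lower tail bound for a weighted count of observations. No singular vector perturbation theory, preliminary rate of convergence or Taylor expansion about the changepoint is required. The argument also gives a slightly stronger result, with no condition on the observation probabilities of coordinates that do not change.
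\end{abstract}

\textit{Key words}: changepoint estimation; CUSUM contrasts; missing data; soft-thresholding; sparsity

\section{Introduction}

When many data streams are recorded side by side, a change that is too faint to locate in any one of them may become clear once they are combined. Missing values complicate this, since the usefulness of a stream depends both on how far its mean moves and on how often it is seen. \citet{FWS} quantified this trade-off. Suppose that $p$ streams with noise level $\sigma$ are followed over $n$ time points, that their mean changes by a sparse vector $\theta$, and that each entry of stream $j$ is seen with probability $q_j$. Their main result is that, under conditions on the signal strength and the observation probabilities, the sample-splitting \texttt{MissInspect} estimator has with high probability an error of order at most
\[
\frac{\sigma^2+\max_j\theta_j^2}{\sum_j\theta_j^2q_j}\,\log(pn).
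\]
They also give a lower bound that matches this, apart from the logarithm, when the non-zero entries of $\theta$ are of comparable size.

Our purpose is to give a simpler proof of the upper bound, which is their Theorem~2 (we use the numbering of the August 2021 arXiv version). The original proof has four stages. The angle between the estimated and oracle projection directions is bounded using Weyl's inequality, a curvature lemma and a Davis--Kahan theorem. A slower rate is then proved, to confine the estimator to a neighbourhood of the changepoint. Within this neighbourhood, the increments of the missingness error and of the noise are bounded by two separate expansions. Finally, the estimated direction is split into two orthogonal parts to control the terms that these expansions leave behind.

We replace the bound on the angle with a coordinatewise bound, which is easier to prove and makes the other three stages unnecessary. Section~\ref{Sec:Method} recalls the estimator. In Section~\ref{Sec:Theory}, Proposition~\ref{Prop:Direction} shows that each coordinate of the estimated direction lies between zero and three times its oracle value. The signs matter because the noiseless CUSUM series of every stream peaks at the changepoint, \emph{whichever entries are missing}. A correctly signed combination of these series therefore involves no cancellation, and we need not approximate its increments. The upper bound ensures that no stream carries more weight than its signal justifies. Together, these facts let us treat all candidate locations, near or far, in one calculation, and this yields the main result, Theorem~\ref{Thm:Fast}. Section~\ref{Sec:Extensions} recovers the slower rate as a by-product. The proofs are in Section~\ref{Sec:Proofs}, and they rely on three elementary lemmas that are proved in the Appendix.

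Several of our tools come from earlier work. The projection approach is due to \citet{WS}, who treat fully-observed data. Viewing CUSUM statistics as inner products with unit contrast vectors, and comparing the contrasts at the true and candidate locations, is familiar from the univariate literature; see in particular \citet{BCF}, and also \citet{F} and \citet{WYR}. The soft-thresholding formula for an $\ell_1$-penalised singular vector, and the fact that it discards rows of small norm, are in \citet[Section~2.1]{JNRS}; the formula is also Lemma~1 of \citet{FWS}. Concentration of binomial counts on the square-root scale goes back to \citet{O}. We use it to rederive a version of Proposition~2 of \citet{FWS} from a Lipschitz bound. What is new here is the coordinatewise bound and its use in comparing the mean and variance of the projected series. Later work on changepoints with missing data, such as \citet{LC}, concerns other procedures, and we know of no other proof of the theorem.

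We use the following notation. Let $[m]:=\{1,\ldots,m\}$. Intervals of time points, such as $(s,t]$, consist of integers, and $\mathbf{1}_I$ is the indicator vector of a set $I$. The closed Euclidean unit ball of $\RR^d$ is $\mathbb{B}^d$, the number of non-zero entries of a vector $v$ is $\|v\|_0$, and the $j$th row of a matrix $M$ is $M_j$. For $\bq\in(0,1]^p$, we put $\|\theta\|_{2,\bq}:=\bigl(\sum_j\theta_j^2q_j\bigr)^{1/2}$.

\section{\texttt{MissInspect} methodology}
\label{Sec:Method}

The data consist of $\Omega=(\omega_{j,t})\in\{0,1\}^{p\times n}$ and those entries $X_{j,t}$ of a matrix $X\in\RR^{p\times n}$ for which $\omega_{j,t}=1$. Let $n=2m$ be even. Write $X^{(1)},\Omega^{(1)}$ for the $p\times m$ matrices of odd-numbered columns, and $X^{(2)},\Omega^{(2)}$ for those of even-numbered columns. Row $j$ of half $\ell\in\{1,2\}$ is observed on the set $O_j^{(\ell)}:=\{i\in[m]:\omega^{(\ell)}_{j,i}=1\}$.

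Given $O\subseteq[m]$ and $t\in[m-1]$, let $L:=|O\cap(0,t]|$ and $R:=|O\cap(t,m]|$. If $LR>0$, define the contrast vector
\[
\psi_t(O):=\sqrt{\frac{LR}{L+R}}\biggl(\frac{\mathbf{1}_{O\cap(t,m]}}{R}-\frac{\mathbf{1}_{O\cap(0,t]}}{L}\biggr)\in\RR^m.
\]
This is a unit vector, supported on $O$, whose entries sum to zero. If $LR=0$, set $\psi_t(O):=0$. The MissCUSUM transformation of half $\ell$ is the $p\times(m-1)$ matrix $T^{(\ell)}$ with entries
\[
T^{(\ell)}_{j,t}:=\bigl\langle\psi_t(O_j^{(\ell)}),X_j^{(\ell)}\bigr\rangle.
\]
For a tuning parameter $\lambda>0$, the sample-splitting estimator \citep[Algorithm~3]{FWS} finds a direction from the first half and a location from the second:
\begin{align}
(\hat v,\hat w)&\in\argmax_{(v,w)\in\mathbb{B}^p\times\mathbb{B}^{m-1}}\bigl\{v^\top T^{(1)}w-\lambda\|v\|_1\bigr\},\label{Eq:vhat}\\
\hat z&:=2\,\mathrm{median}\Bigl(\argmax_{t\in[m-1]}\bigl|(\hat v^\top T^{(2)})_t\bigr|\Bigr).\label{Eq:zhat}
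\end{align}
Ties in~\eqref{Eq:vhat} may be broken by any measurable rule that uses only the first half. The pair $(-\hat v,-\hat w)$ is also a maximiser, and gives the same $\hat z$.

\section{Theoretical guarantees}
\label{Sec:Theory}

We work throughout in the model of \citet{FWS}. All entries of $X$ and $\Omega$ are independent, with
\[
X_{j,t}\sim N\bigl(\mu_j+\theta_j\mathbf{1}_{\{t>z\}},\sigma^2\bigr)\quad\text{and}\quad\omega_{j,t}\sim\mathrm{Bern}(q_j).
\]
Here $\mu,\theta\in\RR^p$, $\sigma>0$, $\bq\in(0,1]^p$ and $z\in[n-1]$, and the set $S:=\{j:\theta_j\neq0\}$ satisfies $1\leq|S|\leq k\leq p$. As in their theorem, $n$ and $z$ are even, $\tau:=\min(z,n-z)/n$ and $\lambda:=2\sigma\sqrt{n\log(pn)}$. With $C:=20000$, a value that we have not tried to optimise, our two conditions are
\begin{align}
n\tau^2\|\theta\|_{2,\bq}^2&\geq C\sigma^2k\log(pn),\label{Eq:Signal}\\
n\tau^2\min_{j\in S}q_j&\geq C\log(kn).\label{Eq:Obs}
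\end{align}
We first compare $\hat v$ with the oracle direction, whose $j$th coordinate is $\theta_j\sqrt{q_j}/\|\theta\|_{2,\bq}$.

\begin{proposition}
\label{Prop:Direction}
Assume~\eqref{Eq:Signal} and~\eqref{Eq:Obs}. With probability at least $1-3/(2n)$, one of the vectors $v\in\{\hat v,-\hat v\}$ satisfies
\begin{equation}
\label{Eq:Envelope}
\|v\|_2=1,\qquad v_j\theta_j\geq0\quad\text{and}\quad|v_j|\leq\frac{3|\theta_j|\sqrt{q_j}}{\|\theta\|_{2,\bq}}\quad\text{for all }j\in[p].
\end{equation}
\end{proposition}

This is all that we need to know about $\hat v$ in order to prove the main result.

\begin{theorem}
\label{Thm:Fast}
Assume~\eqref{Eq:Signal} and~\eqref{Eq:Obs}. Then
\[
\PP\biggl\{|\hat z-z|>\frac{C(\sigma^2+\|\theta\|_\infty^2)\log n}{\|\theta\|_{2,\bq}^2}\biggr\}\leq\frac4n.
\]
\end{theorem}

To compare this with the original statement, let
\[
\rho:=\frac1\tau\sqrt{\frac{\log(pn)}{n}}\cdot\frac{\sigma\sqrt k+\|\theta\|_2}{\|\theta\|_{2,\bq}}.
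\]
Theorem~2 of \citet{FWS} asserts that, for some universal $c,C_1,C_2>0$, the conditions $\rho\leq c$ and $n\tau^2\min_{j\in[p]}q_j\geq C_1k\log(pn)$ imply
\[
\PP\biggl\{|\hat z-z|>\frac{C_2(\sigma^2+\|\theta\|_\infty^2)\log(pn)}{\|\theta\|_{2,\bq}^2}\biggr\}\leq\frac{23}n.
\]
Take $c=C^{-1/2}$ and $C_1=C_2=C$. Their first condition then implies~\eqref{Eq:Signal} and their second implies~\eqref{Eq:Obs}, so Theorem~\ref{Thm:Fast} contains their theorem in full. It is a little stronger: condition~\eqref{Eq:Obs} saves a factor of $k$ and involves only the coordinates in $S$, and the error bound has $\log n$ in place of $\log(pn)$.

\section{Extensions}
\label{Sec:Extensions}

Theorem~1 of \citet{FWS} gives a slower rate that requires no lower bound on the individual observation probabilities. It plays no part in our proof of the fast rate. However, it follows quickly from the same lemmas, so we record it with explicit constants.

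\begin{theorem}
\label{Thm:Slow}
If $\rho\leq1/1000$, then
\[
\PP\biggl\{\frac{|\hat z-z|}{n\tau}>500\sqrt{\frac{\log(kn)}{n\tau}}\cdot\frac{\sigma+\|\theta\|_2}{\|\theta\|_{2,\bq}}\biggr\}\leq\frac3n.
\]
\end{theorem}

We do not revisit their bound on the angle or their minimax lower bound, neither of which is used here.

\section{Proof of main results}
\label{Sec:Proofs}

Changing the sign of row $j$ of $X$, and with it that of $\hat v_j$, leaves $\hat z$ unchanged. We may therefore assume that $\theta_j\geq0$ for every $j$. Write
\[
a_j:=\theta_j\sqrt{q_j},\qquad\kappa:=\|a\|_2=\|\theta\|_{2,\bq},\qquad\zeta:=z/2,\qquad\Delta:=\min(\zeta,m-\zeta)=m\tau.
\]
The two halves of the data are independent, and each has its changepoint at $\zeta$. The MissCUSUM transformation of a unit step observed on $O$ is
\[
g_t(O):=\langle\psi_t(O),\mathbf{1}_{(\zeta,m]}\rangle,
\]
and we write $\gamma:=\bigl(g_t([m])\bigr)_{t\in[m-1]}$ for its fully-observed version. Since the entries of a contrast vector sum to zero,
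\begin{equation}
\label{Eq:Decomp}
T^{(\ell)}_{j,t}=\theta_j\,g_t(O_j^{(\ell)})+E^{(\ell)}_{j,t},
\end{equation}
where, given $\Omega$, the rows of $E^{(\ell)}$ are independent centred Gaussian vectors whose entries have variance at most $\sigma^2$.

Let $u:=\sqrt{3\log(kn)}$, and define the events
\begin{align*}
\mathcal{A}_\ell&:=\Bigl\{\bigl||O_j^{(\ell)}\cap I|^{1/2}-(q_j|I|)^{1/2}\bigr|\leq u\text{ for all $j\in S$ and all intervals }I\subseteq[m]\Bigr\},\\
\mathcal{B}&:=\Bigl\{\max_{j,t}|E^{(1)}_{j,t}|\leq\lambda/\sqrt m\Bigr\}.
\end{align*}
Union bounds, with Lemma~\ref{Lem:Sqrt} and the Gaussian tail bound respectively, give
\begin{equation}
\label{Eq:Events}
\PP(\mathcal{A}_\ell^{\mathrm c})\leq\frac{2km^2}{(kn)^3}\leq\frac1{2n}\qquad\text{and}\qquad\PP(\mathcal{B}^{\mathrm c})\leq\frac{2pm}{(pn)^4}\leq\frac1n.
\end{equation}
We will use~\eqref{Eq:Signal} and~\eqref{Eq:Obs} mainly through their respective consequences
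\begin{equation}
\label{Eq:Small}
\lambda\sqrt k\leq\frac{\kappa\Delta}{24}\qquad\text{and}\qquad u\leq\frac{\tau\sqrt{mq_j}}{48}\leq\frac{\sqrt{q_j\Delta}}{48}\quad\text{for }j\in S.
\end{equation}

\subsection{Proof of Proposition~\ref{Prop:Direction}}

\begin{proof}[Proof of Proposition~\ref{Prop:Direction}]
On $\mathcal{A}_1\cap\mathcal{B}$, we have by~\eqref{Eq:Decomp} and Lemma~\ref{Lem:Row}(b) that, for every $j\in[p]$,
\begin{equation}
\label{Eq:Rows}
\|T_j^{(1)}-a_j\gamma\|_2\leq\lambda+e_j,\qquad\text{where }e_j:=4u\sqrt m\,\theta_j.
\end{equation}
Lemma~\ref{Lem:Row}(c) gives $\|\gamma\|_2\geq\Delta/3$. Hence, by~\eqref{Eq:Small}, $\lambda\sqrt k\leq\kappa\|\gamma\|_2/8$ and $e_j\leq a_j\Delta/12\leq a_j\|\gamma\|_2/4$. All the hypotheses of Lemma~\ref{Lem:Opt} therefore hold on $\mathcal{A}_1\cap\mathcal{B}$, and the result follows from that lemma and~\eqref{Eq:Events}.
\end{proof}

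\subsection{Proof of Theorem~\ref{Thm:Fast}}

We begin by bounding the probability that a given time is preferred to the changepoint, when the direction is fixed.

\begin{proposition}
\label{Prop:Compare}
Assume~\eqref{Eq:Obs}, let $v$ be a deterministic vector satisfying~\eqref{Eq:Envelope}, and let $Y:=v^\top T^{(2)}$. For $t\in[m-1]\setminus\{\zeta\}$ and $h:=\min(|t-\zeta|,\Delta)$, we have
\[
\PP\bigl(\mathcal{A}_2\cap\{|Y_t|\geq Y_\zeta\}\bigr)\leq4\exp\biggl\{-\frac{h\kappa^2}{5000(\sigma^2+\|\theta\|_\infty^2)}\biggr\}.
\]
\end{proposition}

\begin{proof}
Note that $v$ is supported on $S$. For $j\in S$, abbreviate $\psi_{j,t}:=\psi_t(O_j^{(2)})$, $g_{j,t}:=g_t(O_j^{(2)})$ and $r_j:=\langle\psi_{j,t},\psi_{j,\zeta}\rangle$. Condition on a value of $\Omega^{(2)}$ for which $\mathcal{A}_2$ holds. By Lemma~\ref{Lem:Row}(b,c) and~\eqref{Eq:Small}, we have $g_{j,\zeta}\geq\sqrt{q_j\Delta/2}-4u\geq\sqrt{q_j\Delta}/2$. So~\eqref{Eq:Envelope} gives
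\[
\theta_jg_{j,\zeta}\geq\frac{\kappa\sqrt\Delta}{6}\,v_j\geq0,
\]
while Lemma~\ref{Lem:Row}(a) gives $g_{j,t}=r_jg_{j,\zeta}$ and $r_j\in[0,1]$. For $\epsilon\in\{-1,1\}$, let $Q_\epsilon:=\sum_{j\in S}v_j^2(1-\epsilon r_j)$. Then $Y_\zeta-\epsilon Y_t$ is conditionally Gaussian, with mean and variance
\[
\sum_{j\in S}v_j\theta_jg_{j,\zeta}(1-\epsilon r_j)\geq\frac{\kappa\sqrt\Delta}{6}\,Q_\epsilon\qquad\text{and}\qquad\sigma^2\sum_{j\in S}v_j^2\|\psi_{j,\zeta}-\epsilon\psi_{j,t}\|_2^2\leq2\sigma^2Q_\epsilon
\]
respectively. Since $Q_{-1}\geq Q_1$, the Gaussian tail bound shows that, on $\mathcal{A}_2$,
\begin{equation}
\label{Eq:Gauss}
\PP\bigl(|Y_t|\geq Y_\zeta\bigm|\Omega^{(2)}\bigr)\leq2\exp\biggl(-\frac{\kappa^2\Delta Q_1}{144\sigma^2}\biggr).
\end{equation}

It remains to bound $Q_1$ from below. Let $I_1,I_2,I_3$ be the intervals into which $t$ and $\zeta$ cut $[m]$, as in~\eqref{Eq:Intervals}. Fix an interval $J\subseteq I_2$ of length $h$, and let $K_j:=|O_j^{(2)}\cap J|$. On $\mathcal{A}_2$, by~\eqref{Eq:Small}, an interval of length at most $\Delta$ contains at most $(\sqrt{q_j\Delta}+u)^2\leq2q_j\Delta$ points of $O_j^{(2)}$. This applies to $J$. It also applies to one of $I_1$ and $I_3$, because they lie on opposite sides of $\zeta$. The bound in Lemma~\ref{Lem:Row}(a) is increasing in $N_2\geq K_j$, so
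\[
1-r_j\geq\frac{K_j}{2(K_j+2q_j\Delta)}\geq\frac{K_j}{8q_j\Delta}.
\]
Thus, on $\mathcal{A}_2$,
\[
8\Delta Q_1\geq Z:=\sum_{j\in S}\sum_{i\in J}\frac{v_j^2}{q_j}\,\omega^{(2)}_{j,i}.
\]
Unconditionally, $Z$ has mean $h$, and by~\eqref{Eq:Envelope} its independent summands lie in $[0,9\|\theta\|_\infty^2/\kappa^2]$. We bound $\PP(Z<h/4)$ by Lemma~\ref{Lem:Sqrt}, and use~\eqref{Eq:Gauss} when $Z\geq h/4$, to obtain
\[
\PP\bigl(\mathcal{A}_2\cap\{|Y_t|\geq Y_\zeta\}\bigr)\leq2\exp\biggl(-\frac{h\kappa^2}{36\|\theta\|_\infty^2}\biggr)+2\exp\biggl(-\frac{h\kappa^2}{4608\sigma^2}\biggr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Fast}]
Let $H:=10^4\kappa^{-2}(\sigma^2+\|\theta\|_\infty^2)\log n$. Since $\kappa^2\geq\|\theta\|_\infty^2\min_{j\in S}q_j$, conditions~\eqref{Eq:Signal} and~\eqref{Eq:Obs} give $H\leq n\tau^2\leq\Delta$.

Condition on the first half of the data, and suppose that $v\in\{\hat v,-\hat v\}$ satisfies~\eqref{Eq:Envelope}. If $|\hat z-z|>2H$, then by~\eqref{Eq:zhat} some $t$ with $|t-\zeta|>H$ maximises $|Y_t|$, where $Y=v^\top T^{(2)}$, and so $|Y_t|\geq Y_\zeta$. There are fewer than $m$ times with $|t-\zeta|>H$. Each has $h\geq H$, so the bound in Proposition~\ref{Prop:Compare} is at most $4/n^2$. By Proposition~\ref{Prop:Direction},~\eqref{Eq:Events} and the independence of the two halves,
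\[
\PP(|\hat z-z|>2H)\leq\frac3{2n}+\PP(\mathcal{A}_2^{\mathrm c})+\frac{4m}{n^2}\leq\frac4n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Slow}}

\begin{proof}[Proof of Theorem~\ref{Thm:Slow}]
Let $\eta:=4u(\sigma+\|\theta\|_2)$. The condition on $\rho$ implies~\eqref{Eq:Signal}, so $\lambda\sqrt k\leq\kappa\|\gamma\|_2/8$ as before. It also implies that $\eta\leq\kappa\tau\sqrt m/100$. The bound~\eqref{Eq:Rows} did not use~\eqref{Eq:Obs}, and now $\|e\|_2\leq\eta\sqrt m\leq\kappa\|\gamma\|_2/4$. By Lemma~\ref{Lem:Opt}(a), we may therefore choose the sign of $\hat v$ so that $\alpha:=\langle\hat v,a\rangle\geq\kappa/4$ on $\mathcal{A}_1\cap\mathcal{B}$.

Since $\hat v$ is independent of the second half, the event $\mathcal{C}:=\{\|\hat v^\top E^{(2)}\|_\infty\leq4u\sigma\}$ fails with probability at most $2me^{-8u^2}\leq1/n$. We work on $\mathcal{A}_1\cap\mathcal{A}_2\cap\mathcal{B}\cap\mathcal{C}$, which has probability at least $1-3/n$. By~\eqref{Eq:Decomp} and Lemma~\ref{Lem:Row}(b), $|(\hat v^\top T^{(2)})_t-\alpha\gamma_t|\leq\eta$ for all $t$. As $\gamma$ is non-negative, any maximiser $t$ in~\eqref{Eq:zhat} satisfies $\gamma_\zeta-\gamma_t\leq2\eta/\alpha\leq8\eta/\kappa$. Writing $d:=|t-\zeta|$, Lemma~\ref{Lem:Row}(a,c) with $O=[m]$ gives
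\[
\frac{d}{d+\Delta}\leq\frac{2(\gamma_\zeta-\gamma_t)}{\gamma_\zeta}\leq\frac{24\eta}{\kappa\sqrt\Delta}\leq\frac12.
\]
Hence $d\leq\Delta$, and so $d/\Delta\leq48\eta/(\kappa\sqrt\Delta)$. The same bound holds for $|\hat z-z|/(n\tau)$, and the result follows because $192\sqrt6<500$.
\end{proof}

\appendix

\section{Auxiliary lemmas and proofs}

The first lemma is deterministic and concerns a single row. Fix $O\subseteq[m]$, and write $\psi_t:=\psi_t(O)$ and $g_t:=g_t(O)$. For $t\in[m-1]$, let
\begin{equation}
\label{Eq:Intervals}
(I_1,I_2,I_3):=\begin{cases}\bigl((0,t],\,(t,\zeta],\,(\zeta,m]\bigr)&\text{if }t\leq\zeta,\\ \bigl((t,m],\,(\zeta,t],\,(0,\zeta]\bigr)&\text{if }t>\zeta,\end{cases}
\end{equation}
and let $N_i:=|O\cap I_i|$ and $N:=|O|$.

\begin{lemma}
\label{Lem:Row}
\begin{enumerate}
\item[(a)] If $g_\zeta>0$, then $r:=\langle\psi_t,\psi_\zeta\rangle$ satisfies $g_t=rg_\zeta$, $r\in[0,1]$ and
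\[
1-r\geq\frac{N_2}{2\{N_2+\min(N_1,N_3)\}}.
\]
\item[(b)] If $q>0$ and $|N_i^{1/2}-(q|I_i|)^{1/2}|\leq u$ for $i=1,2,3$, then $|g_t-\sqrt q\,\gamma_t|\leq4u$.
\item[(c)] We have $\gamma_\zeta\geq\sqrt{\Delta/2}$ and $\|\gamma\|_2\geq\Delta/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g_t=\langle\psi_t,\mathbf{1}_{I_3}\rangle$ if $t\leq\zeta$, and $g_t=-\langle\psi_t,\mathbf{1}_{I_3}\rangle$ if $t>\zeta$. In both cases, the definition of $\psi_t$ gives
\begin{equation}
\label{Eq:g}
g_t=N_3\sqrt{\frac{N_1}{(N_2+N_3)N}}\qquad\text{and}\qquad g_\zeta=\sqrt{\frac{(N_1+N_2)N_3}{N}},
\end{equation}
where both expressions are read as zero if $N_3=0$.

(a) The vector $\mathbf{1}_{(\zeta,m]}-g_\zeta\psi_\zeta$ takes the constant value $|O\cap(\zeta,m]|/N$ on $O$, so it is orthogonal to $\psi_t$. Thus $g_t=rg_\zeta$, and~\eqref{Eq:g} shows that $r\geq0$ and
\[
r^2=\frac{N_1}{N_1+N_2}\cdot\frac{N_3}{N_2+N_3}\leq\frac{\min(N_1,N_3)}{N_2+\min(N_1,N_3)}.
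\]
The claim follows since $1-r\geq(1-r^2)/2$.

(b) For $x\in[0,\infty)^3$, let
\[
f(x):=\frac{x_1x_3^2}{(x_2^2+x_3^2)^{1/2}\|x\|_2},
\]
with $f(x):=0$ if $x_3=0$. By~\eqref{Eq:g} and homogeneity, $g_t$ and $\sqrt q\,\gamma_t$ are the values of $f$ at $(N_i^{1/2})_{i\in[3]}$ and $\bigl((q|I_i|)^{1/2}\bigr)_{i\in[3]}$ respectively. We have $0\leq f(x)\leq\min(x_1,x_3)$, so in particular $f$ is continuous. On $(0,\infty)^3$, the partial derivatives of $\log f$ are
\[
\frac1{x_1}-\frac{x_1}{\|x\|_2^2},\qquad-\frac{x_2}{x_2^2+x_3^2}-\frac{x_2}{\|x\|_2^2},\qquad\frac2{x_3}-\frac{x_3}{x_2^2+x_3^2}-\frac{x_3}{\|x\|_2^2},
\]
which are at most $1/x_1$, $1/x_3$ and $2/x_3$ in absolute value. Those of $f$ are therefore at most $1$, $1$ and $2$ in absolute value, and so $|f(x)-f(x')|\leq4\|x-x'\|_\infty$ on $[0,\infty)^3$.

(c) Reversing time if necessary, assume that $\zeta=\Delta\leq m/2$. By~\eqref{Eq:g}, $\gamma_\zeta^2=\zeta(m-\zeta)/m\geq\Delta/2$, and $\gamma_t^2=t(m-\zeta)^2/\{(m-t)m\}\geq t/4$ for $t\leq\Delta$. Summing over these $t$ gives $\|\gamma\|_2^2\geq\Delta^2/8$.
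\end{proof}

The second lemma, which is also deterministic, describes the solutions of~\eqref{Eq:vhat}. Recall that $a$ is non-negative, with $\|a\|_0\leq k$ and $\|a\|_2=\kappa$.

\begin{lemma}
\label{Lem:Opt}
Let $\Gamma:=\kappa\|\gamma\|_2$. Suppose that $T\in\RR^{p\times(m-1)}$ and $e\in[0,\infty)^p$ satisfy $\|T_j-a_j\gamma\|_2\leq\lambda+e_j$ for all $j$, that $\lambda\sqrt k\leq\Gamma/8$ and that $\|e\|_2\leq\Gamma/4$. Let $(\hat v,\hat w)$ maximise $v^\top Tw-\lambda\|v\|_1$ over $\mathbb{B}^p\times\mathbb{B}^{m-1}$, with the sign of the pair chosen so that $\langle\hat w,\gamma\rangle\geq0$.
\begin{enumerate}
\item[(a)] We have $\langle\hat v,a\rangle\geq\kappa/4$ and $\langle\hat w,\gamma\rangle\geq\|\gamma\|_2/4$.
\item[(b)] If $e_j\leq a_j\|\gamma\|_2/4$ for all $j$, then $\|\hat v\|_2=1$ and $0\leq\hat v_j\leq3a_j/\kappa$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
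(a) Let $V$ be the maximum value of the objective. Every feasible pair satisfies
\[
\bigl|v^\top Tw-\langle v,a\rangle\langle w,\gamma\rangle\bigr|\leq\sum_{j=1}^p|v_j|(\lambda+e_j)\leq\lambda\|v\|_1+\Gamma/4.
\]
At $(a/\kappa,\gamma/\|\gamma\|_2)$, this gives $V\geq\Gamma-2\lambda\sqrt k-\Gamma/4\geq\Gamma/2$. At $(\hat v,\hat w)$, it then gives $\langle\hat v,a\rangle\langle\hat w,\gamma\rangle\geq V-\Gamma/4\geq\Gamma/4$. Both claims follow by the Cauchy--Schwarz inequality.

(b) Let $y:=T\hat w$, and define $s\in\RR^p$ by $s_j:=\mathrm{sgn}(y_j)\max(|y_j|-\lambda,0)$. Since $\|y-s\|_\infty\leq\lambda$,
\[
\langle v,y\rangle-\lambda\|v\|_1\leq\langle v,s\rangle\leq\|s\|_2\qquad\text{for all }v\in\mathbb{B}^p.
\]
As $V>0$, we have $s\neq0$, and equality holds throughout if and only if $v=s/\|s\|_2$. Hence $V=\|s\|_2$, and $\hat v=s/V$ is a unit vector. Now $|y_j-a_j\langle\hat w,\gamma\rangle|\leq\lambda+a_j\|\gamma\|_2/4$, so by~(a),
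\[
-\lambda\leq y_j\leq\lambda+\tfrac54a_j\|\gamma\|_2.
\]
Thus $0\leq s_j\leq\tfrac54a_j\|\gamma\|_2$, and dividing by $V\geq\Gamma/2$ completes the proof.
\end{proof}

The last lemma is a standard form of Chernoff's bound; for the binomial case, see \citet{O}.

\begin{lemma}
\label{Lem:Sqrt}
If $Z$ is a finite sum of independent random variables taking values in $[0,b]$, where $b>0$, then $\PP\bigl(|\sqrt Z-\sqrt{\EE Z}|>x\bigr)\leq2e^{-x^2/b}$ for every $x>0$.
\end{lemma}

\begin{proof}
We may assume that $b=1$ and $\nu:=\EE Z>0$. By convexity, each summand $\xi$ satisfies $\EE e^{s\xi}\leq1+(e^s-1)\EE\xi$, so $\EE e^{sZ}\leq\exp\{\nu(e^s-1)\}$ for all $s\in\RR$. Given $y>0$, choose $s$ with $e^s=\sqrt{y/\nu}$. Since $s\geq1-e^{-s}$,
\[
\EE e^{s(Z-y)}\leq\exp\bigl\{\nu(e^s-1)-y(1-e^{-s})\bigr\}=\exp\bigl\{-(\sqrt y-\sqrt\nu)^2\bigr\}.
\]
By Markov's inequality, this bounds $\PP(Z\geq y)$ when $y\geq\nu$, and $\PP(Z\leq y)$ when $y\leq\nu$. Take $\sqrt y=\sqrt\nu\pm x$, noting that the lower deviation is impossible if $x\geq\sqrt\nu$.
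\end{proof}

\end{document}
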